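# Message Size and Accuracy in Distributed Covering and Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

With unbounded messages, fractional covering and packing problems on $n$ nodes can be approximated within a factor $1+\varepsilon$ in $O(\varepsilon^{-1}\log n)$ rounds. The known algorithms with short messages are slower. We prove that a slowdown is unavoidable, and that it multiplies the cost of accuracy. Suppose that messages have at most $n^{1-\delta}$ bits, for a constant $\delta>0$. For $1/\mathrm{polylog}\,n\le\varepsilon\le1$, a $(1+\varepsilon)$-approximation then requires
$$\Omega\!\left(\frac{1}{\varepsilon}\cdot\frac{\log^{3/2}n}{(\log\log n)^{5/2}}\right)$$
rounds. This holds for covering and for packing, with 0/1 coefficients and shared randomness. It is one case of a trade-off for all $\varepsilon$ between $n^{-\gamma}$ and $n^{\gamma}$, where $\gamma>0$ depends on $\delta$. The trade-off also applies to set cover and dominating set. For constant $\varepsilon$, a gap to the $O(\log^2 n)$ upper bound remains.

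## 1 Introduction

A distributed algorithm can be slow for two reasons: the information that a node needs may be far away, or there may be too much of it to fit through the links. For positive linear programs, Kuhn and Wattenhofer [15] gave two algorithms whose running times suggest that both reasons matter. The first uses short messages and, on instances with 0/1 coefficients, finds a $(1+\varepsilon)$-approximation in $O(\varepsilon^{-4}\log^2n)$ rounds. The second collects entire subprograms at single nodes and finds a constant approximation in $O(\log n)$ rounds. It was later refined to ratio $1+\varepsilon$ in $O(\varepsilon^{-1}\log n)$ rounds [14]. We ask whether this speed can be reached without the large messages.

We show that it cannot, even with messages of $n^{1-\delta}$ bits. Write the approximation ratio as $\alpha=1+\varepsilon$, where $n^{-\gamma}\le\varepsilon\le n^{\gamma}$ for a small constant $\gamma=\gamma(\delta)$, and let
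$$\kappa:=\frac{\log n}{\log\big((\alpha+1/\varepsilon)\log n\big)}. \tag{1}$$
Our main result (Theorem 7.2) is that an $\alpha$-approximation of a covering LP, or of a packing LP, requires
$$\Omega\big((1+1/\varepsilon)\cdot\kappa^{3/2}/\log\kappa\big)$$
rounds. For $2^{-\log^{0.3}n}\le\varepsilon\le1$, this is asymptotically more than the time that suffices with unbounded messages. At the other end of the range, a fixed number $r\ge2$ of rounds gives no ratio better than $n^{\Omega(1/(r\log r)^{2/3})}$, whereas unbounded messages give $n^{O(1/r)}$.

The bound is a product of three factors, each with its own mechanism.

* **Distance.** We divide the network into *sites* and share a secret pointer among them. The shares within distance $L\approx\sqrt\kappa$ of a site say nothing about the pointer. A fixed family of cheap sets covers the elements that agree with the shares but not with the pointer.
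* **Bandwidth.** The pointer is an address in a large table at each site, and the entries at this address are the shares of the next pointer. The tables are too large to be sent in advance. The same sites can therefore cause the delay $L$ again and again, $K\approx\kappa$ times.
* **Accuracy.** After $K$ pointers, too few uncovered elements remain to continue. We pass the last pointer to a new block of elements through a set that costs about as much as covering a block directly. Following all pointers through $N\approx1/\varepsilon$ blocks saves the cost of one block, and a $(1+\varepsilon)$-approximation must obtain part of this saving.

Earlier work is discussed in Section 2, and Section 3 fixes the model. Section 4 constructs the secret sharing, and Section 5 analyzes the resulting communication problem. In Section 6 we encode this problem as a linear program. Section 7 derives the lower bounds, and Section 8 states what remains open.

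## 2 Related Work

The study of positive LPs with distributed information goes back to Papadimitriou and Yannakakis [19], and Bartal, Byers, and Raz [6] obtained a polylogarithmic running time. The two algorithms above are from [15]; see also [13, 14]. Later iterative solvers reduce the dependence on $\varepsilon$ [1, 16]. Diakonikolas and Kornowski [10] study the oracle complexity of these LPs. Our model does not restrict how nodes access or process their input.

Kuhn, Moscibroda, and Wattenhofer [14] proved that a constant approximation needs $\Omega(\sqrt{\log n/\log\log n})$ rounds, whatever the message size. For integer problems, Chang and Li [9] proved $\Omega(\varepsilon^{-1}\log n)$ for ratio $1+\varepsilon$. Fleming, Hopkins, and Yoshida [11] proved $\Omega(\log n)$ for approximating dominating set within $(1-\varepsilon)\ln\Delta$, where the maximum degree $\Delta$ is a large constant. Arguments that ignore message size cannot give more than $O(\varepsilon^{-1}\log n)$ for LPs. The same gap between short and long messages exists for $O(\log\Delta)$-approximate dominating set, as recently recalled in [12].

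Message size is known to matter for some other problems, including spanner approximation [7] and a locally checkable labeling [4]. Bachrach et al. [3] proved a nearly quadratic bound for exact dominating set. They also observed that reductions from two-party communication cannot rule out ratios above 2. Our reduction uses many parties.

Several ingredients have predecessors. Round lower bounds for pointer chasing are classical [18], and they were combined with network distance in [17]. Set systems in which the uncovered part shrinks from stage to stage appear in streaming and coordinator lower bounds [2, 8]. Hiding information behind successive layers is the idea of the construction in [14], and we realize it by linear secret sharing, in the spirit of [20]. Section 5 uses rectangle and entropy arguments familiar from multiparty disjointness [5].

## 3 Model and Notation

We consider the covering problem and its dual packing problem
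$$\min\{c^{T}x : Ax\ge \mathbf 1,\ x\ge0\}, \tag{LP}$$
$$\max\{\mathbf 1^{T}y : A^{T}y\le c,\ y\ge0\}, \tag{DLP}$$
where $A$ is a 0/1 matrix. Columns are called *sets*, rows are called *elements*, and $c_S$ is the *cost* of the set $S$. An instance is *unweighted* if $c=\mathbf 1$. We write $y(S)$ for $\sum_{e\in S}y_e$.

The network has a node for every set and every element, and an edge whenever the element belongs to the set. The total number of nodes is $n$. In each synchronous round, a node may send at most $B$ bits to each neighbor. Nodes have unique identifiers, know $n$ and the identifiers of their neighbors, and share a random string. Local computation is unrestricted. At the end, each node outputs its own variable. An $\alpha$-approximation is a feasible solution whose value is within a factor $\alpha$ of the optimum. Logarithms are binary, and $[M]=\{1,\dots,M\}$.

The construction has positive integer parameters $L,K,N,k,\ell,m$, which are chosen in Section 7. We require that $\ell\ge48$ is a multiple of 16 and that $2^k\ge32KL$. We set
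$$d:=kL+2,\quad G:=NK,\quad Q:=2^{\ell/16},\quad M:=2^m,\quad I:=Qm .$$
Members of $[M]$ are called *pointers*. We fix two codes, which exist by Lemma A.1:

* a set $\mathcal C\subseteq\mathbb F_2^\ell$ of $Q$ words, any two of which differ in at least $\ell/4$ positions;
* a map $E:[M]\to\mathcal C^I$ such that, for $p\ne p'$, we have $E(p)_i=E(p')_i$ for at most $8I/Q$ indices $i$.

## 4 Secret Sharing

Let $V=V_0\oplus\dots\oplus V_{L+1}$, where $V_0=V_{L+1}=\mathbb F_2$ and $V_1=\dots=V_L=\mathbb F_2^k$. Thus $V$ has dimension $d$. We call $z_0,\dots,z_{L+1}$ the *levels* of $z\in V$, and we call $z$ *full* if all its levels are nonzero. Let $U$ be the group of linear maps $h:V\to V$ for which each $(hz)_j$ is $z_j$ plus a linear function of $z_{j+1},\dots,z_{L+1}$.

For $u\in V$, let $H_u$ be the set of all maps $h$ of the form
$$(hz)_j=z_j+\varphi_{j+1}(z_{j+1})\,u_j\quad(0\le j\le L),\qquad (hz)_{L+1}=z_{L+1}, \tag{2}$$
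where each $\varphi_j:V_j\to\mathbb F_2$ is linear and satisfies $\varphi_j(u_j)=0$.

**Lemma 4.1.** *Let $u\in V$ with $u_0=1$.*

*(a) $H_u$ is a subgroup of $U$ that fixes $u$. Its size is a power of two between $2$ and $2^d$.*

*(b) If $u_{L+1}=0$, then for every $z\in V$, at most half of the maps $h\in H_u$ make $hz$ full.*

*Proof.* Write $h=\mathrm{id}+J$. The map $J$ depends linearly on $(\varphi_1,\dots,\varphi_{L+1})$, and $Ju=0$. Level $j$ of $Jz$ is a multiple of $u_j$, so $J'J=0$ for any two such maps. Hence $(\mathrm{id}+J')(\mathrm{id}+J)=\mathrm{id}+J+J'$, and $H_u$ is isomorphic to a vector space over $\mathbb F_2$ of dimension at most $d$. It is nontrivial because $u_0=1$ and some nonzero $\varphi_1$ vanishes on $u_1$. This proves (a). It also shows that independent uniform choices of the $\varphi_j$ give a uniform $h$.

For (b), suppose first that $z_j\in\{0,u_j\}$ for all $j$. Then $(hz)_{L+1}=z_{L+1}=0$, and $hz$ is never full. Otherwise, let $j$ be the smallest index with $z_j\notin\{0,u_j\}$. We have $j\ge1$ because $V_0=\{0,u_0\}$. Now $\varphi_j(z_j)$ is a uniform bit and $z_{j-1}\in\{0,u_{j-1}\}$. By (2), $(hz)_{j-1}=0$ with probability at least $1/2$. □

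To amplify the factor $1/2$, we work in $V^\ell$, on which $U^\ell$ acts componentwise. For $z\in V^\ell$, let $\mathrm{bot}(z),\mathrm{top}(z)\in\mathbb F_2^\ell$ consist of the levels $0$ and $L+1$ of its components. We call $z$ full if all its components are full.

A *pattern* is a vector $u\in V^\ell$ such that $\mathrm{bot}(u)=\mathbf 1$ and $\mathrm{top}(u)$ has at least $\ell/4$ zeros. For a pattern $u$, let $H_u\le U^\ell$ be the product of the groups of its components. Since $2^{\ell/4}=Q^4$, Lemma 4.1 gives
$$\big|\{h\in H_u: hz\text{ is full}\}\big|\le |H_u|/Q^4\qquad\text{for all }z\in V^\ell. \tag{3}$$

The *sites* are the members of $U^\ell$. Their number is $P\le2^{d^2\ell}$. Two distinct sites $v,w$ are *adjacent* if $w\in H_uv$ for some pattern $u$.

A *sharing* of a pointer $p$ is a tuple $\theta=(\theta_i)_{i\in[I]}$ of vectors in $V^\ell$, chosen uniformly subject to $\mathrm{top}(\theta_i)=E(p)_i+\mathbf 1$. The *share* of the site $v$ is
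$$\sigma_v(\theta):=\big(\mathrm{bot}(v\theta_i)+\mathbf 1\big)_{i\in[I]}\ \in\ \Sigma:=(\mathbb F_2^\ell)^I .$$

**Lemma 4.2.** *Each share is uniform in $\Sigma$. For every site $v$, the joint distribution of the shares of all sites within distance $L$ of $v$ does not depend on $p$.*

*Proof.* For a fixed level $L+1$, a map in $U$ permutes the possible values of levels $0,\dots,L$. Hence these levels of the vectors $v\theta_i$ are uniform and independent, whatever $p$ is. A site within distance $L$ of $v$ has the form $w=h_L\cdots h_1v$, where all components of the factors $h_1,\dots,h_L$ are as in (2). Each factor computes level $j$ from levels $j$ and $j+1$. Therefore $\mathrm{bot}(w\theta_i)$ is determined by levels $0,\dots,L$ of $v\theta_i$. □

## 5 Pointer Chasing

We now regard the sites as players in a game with $G$ stages. Let $p_0:=1$. Independently for each $g\in[G]$, choose a uniform pointer $p_g$ and a sharing $\theta^g$ of $p_g$. Let $\omega$ denote all these choices.

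Player $v$ holds a table $X_v:[G]\times[M]\to\Sigma$. Stage $g$ is *planted* if
$$X_v(g,p_{g-1})=\sigma_v(\theta^g)\qquad\text{for all }v. \tag{4}$$
In the distribution $\mathcal D_g$, stages $1,\dots,g$ are planted, and all other entries of all tables are uniform and independent. The actual input distribution is $\mathcal D_G$. The players win if one of them outputs a short list that contains $p_G$.

A deterministic protocol proceeds in rounds, in which adjacent players exchange messages. The *record* of a player consists of all messages that it has sent and received. Its next messages are a function of its table and its record, and we take this function to be defined for all arguments. We assume that, at any given time, the record of a player has at most $2^\Lambda$ possible values.

A table is *consistent* with a record if, given the received messages, it produces the sent ones. By induction on the rounds, the tables produce a given transcript if and only if each table is consistent with its player's record in that transcript. We call this the *rectangle property*.

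Let $\Pi_g$ be the transcript of the first $gL$ rounds. For $0\le g<G$, let $\delta_g$ be the total variation distance between the distributions of $(\omega,\Pi_g)$ under $\mathcal D_g$ and under $\mathcal D_{g+1}$. Clearly $\delta_0=0$.

**Lemma 5.1.** *Let $g\in[G]$. Suppose that each player computes a list of at most $s$ pointers from its table, its record after $gL$ rounds, and $p_0,\dots,p_{g-1}$. Under $\mathcal D_g$, some list contains $p_g$ with probability at most $\delta_{g-1}+Ps/M$.*

*Proof.* Given $\omega$, the tables are independent. By the rectangle property, the experiment can therefore be run as follows.

1. Draw $(\omega,\Pi_{g-1})$ according to $\mathcal D_g$.
2. For each $v$, use independent randomness $\rho_v$ to draw $X_v$ uniformly from the tables that satisfy (4) for stages $1,\dots,g$ and are consistent with the record of $v$. If there is no such table, take a fixed default table.
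3. Continue the protocol for $L$ rounds and compute the lists.

Replace $\mathcal D_g$ by $\mathcal D_{g-1}$ in step 1 only. This changes the probability of any event by at most $\delta_{g-1}$. In the new experiment, $(p_g,\theta^g)$ is independent of the earlier pointers and sharings, $\Pi_{g-1}$, and the $\rho_v$, taken together. Fix all of these. Each table $X_w$ is then a function of $\sigma_w(\theta^g)$.

After the $L$ rounds of step 3, the list of $v$ depends only on the tables within distance $L$ of $v$. By Lemma 4.2, it is independent of $p_g$, so it contains $p_g$ with probability at most $s/M$. A union bound over $v$ completes the proof. □

**Lemma 5.2.** *Let $0<\tau<1$ and $s_0:=(\Lambda+\log(1/\tau))/\tau^2$. For $1\le g<G$,*
$$\delta_g\le\delta_{g-1}+Ps_0/M+2P\tau .$$

*Proof.* Fix $\omega$ and a transcript $\pi$ of $gL$ rounds that has positive probability under $\mathcal D_g$ given $\omega$. Let $\Omega_v$ be the set of tables of $v$ that satisfy (4) for stages $1,\dots,g$. Let $C_v\subseteq\Omega_v$ consist of those that are consistent with the record of $v$ in $\pi$.

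Given $\omega$, the probability of $\pi$ under $\mathcal D_g$ is $\prod_v|C_v|/|\Omega_v|$. Under $\mathcal D_{g+1}$, this probability is multiplied by $\prod_v r_v$, where
$$r_v:=|\Sigma|\cdot\Pr_{X\in C_v}\big[X(g+1,p_g)=\sigma_v(\theta^{g+1})\big].$$
Hence $\delta_g=\mathrm E\big[(1-\prod_vr_v)_+\big]$, with the expectation taken under $\mathcal D_g$.

Call $C_v$ *small* if $|C_v|/|\Omega_v|<\tau2^{-\Lambda}$. Given $\omega$, a particular record of $v$ occurs with probability at most the corresponding ratio $|C_v|/|\Omega_v|$. There are at most $2^\Lambda$ records, so some $C_v$ is small with probability at most $P\tau$.

If $C_v$ is not small, call a pointer $p$ *heavy* for $v$ if, for uniform $X\in C_v$, the entry $X(g+1,p)$ has total variation distance more than $\tau$ from uniform. By Lemma A.2, at most $s_0$ pointers are heavy for $v$. They can be computed from the table of $v$, its record, and $p_0,\dots,p_{g-1}$. By Lemma 5.1, $p_g$ is heavy for some player with probability at most $\delta_{g-1}+Ps_0/M$.

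Now fix $\Pi_g$ and the pointers and sharings of stages $1,\dots,g$, and suppose that neither of these two events occurs. This determines all $C_v$. Under $\mathcal D_g$, the sharing $\theta^{g+1}$ is independent of what we have fixed, so each $\sigma_v(\theta^{g+1})$ is still uniform. Therefore $\mathrm E[(1-r_v)_+]$ equals the distance of $X(g+1,p_g)$ from uniform, which is at most $\tau$. Since $(1-\prod_vr_v)_+\le\sum_v(1-r_v)_+$, this case contributes at most $P\tau$. □

**Theorem 5.3.** *Suppose that after $GL$ rounds, each player outputs a list of at most $s$ pointers. For every $0<\tau<1$, the probability under $\mathcal D_G$ that some list contains $p_G$ is at most*
$$2GP\tau+\frac{GP\,(\Lambda+\log(1/\tau))}{\tau^2M}+\frac{Ps}{M}.$$

*Proof.* Sum Lemma 5.2 over $g<G$, and apply Lemma 5.1 with $g=G$. □

## 6 LP Construction

In this section, $\alpha=1+\varepsilon$, and we assume that
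$$(N-1)\,\varepsilon\le1/8\qquad\text{and}\qquad Q\ge144\,\alpha^2G. \tag{5}$$
Let $R:=2^{kL\ell}$, $Y:=IR/Q=mR$, and $\eta:=8/Q$. We divide the $G$ stages into $N$ *blocks* of $K$ consecutive stages.

**Elements.** An element is specified by a block $\beta$, a site $v$, an index $i\in[I]$, a vector $\mu\in\mathbb F_2^{kL\ell}$, and a pair $(s_g,t_g)\in\mathbb F_2^\ell\times\mathcal C$ for each stage $g$ of the block $\beta$. Its *label* at stage $g$ is the vector $a_g\in V^\ell$ with $\mathrm{bot}(a_g)=s_g$, with $\mathrm{top}(a_g)=t_g$, and with levels $1,\dots,L$ given by $\mu$. All stages of the block use the same $\mu$, which keeps the number of elements small.

Among the elements at site $v$ in the block of stage $g$, we define
$$T_{v,g,p}:=\{t_g=E(p)_i\},\qquad D_{v,g,p}:=\{s_g\ne X_v(g,p)_i\}.$$

**Private sets.** Each site $v$ has the following sets, where $p$ ranges over all pointers.

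| Name | Set | Cost |
|---|---|---|
| start set | $D_{v,1,p_0}$ | $\eta Y$ |
| lookup set, for $g,g+1$ in the same block | $T_{v,g,p}\cap D_{v,g+1,p}$ | $\eta Y$ |
| link set, for $g,g+1$ in different blocks | $T_{v,g,p}\cup D_{v,g+1,p}$ | $(1+\eta)Y$ |
| final set $F_{v,p}$ | $T_{v,G,p}$ | $\eta Y$ |
| cap, for each $\beta$ and $i$ | all elements with these $\beta,v,i$ | $Y/I$ |

**Shared sets.** For a pattern $u$, the group $H_u$ acts on pairs of a site and a label by $h(v,a)=(hv,ha)$. Every orbit has $|H_u|$ pairs, and their sites are distinct and pairwise adjacent. For each stage $g$, index $i$, pattern $u$, and orbit $O$ of $H_u$, there is a shared set of cost $|H_u|/Q^4$. It consists of all elements in the block of $g$ that have index $i$ and satisfy $(v,a_g)\in O$. The shared sets do not depend on the tables.

The *covering instance* is (LP) with all these sets. The *packing instance* is (DLP) with all sets except the final sets. Because of the caps, the first is feasible and the second is bounded.

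For the next four lemmas, assume that all stages are planted. The *state* of an element at stage $g$ is $z_g:=a_g+v\theta^g_i$. By the definition of a sharing,
$$\mathrm{bot}(z_g)=s_g+\sigma_v(\theta^g)_i+\mathbf 1,\qquad \mathrm{top}(z_g)=t_g+E(p_g)_i+\mathbf 1. \tag{6}$$
We call $s_g$ *correct* if it equals $\sigma_v(\theta^g)_i$, and $t_g$ *correct* if it equals $E(p_g)_i$.

**Lemma 6.1.** *There is a family of non-final sets, of total cost at most $(N-1+9G/Q)\,PY$, that covers all elements outside $\bigcup_vF_{v,p_G}$.*

*Proof.* At each site, take the start set and, for every $g<G$, the lookup or link set with pointer $p_g$. This costs $(N-1+G\eta)Y$ per site.

Next, fix $g$ and $i$. Consider the $R(Q-1)$ vectors $u$ with $\mathrm{bot}(u)=\mathbf 1$ and $\mathrm{top}(u)=t+E(p_g)_i+\mathbf 1$ for some $t\in\mathcal C\setminus\{E(p_g)_i\}$. They are patterns by the distance of $\mathcal C$. For each such $u$, exactly $P$ pairs $(v,a)$ satisfy $a+v\theta^g_i=u$. Since $H_u$ fixes $u$, these pairs form $P/|H_u|$ orbits. Take the corresponding shared sets. Over all $g$, $i$, and $u$, they cost at most $GIRQ\cdot P/Q^4=GPY/Q^2$. The total is within the claimed bound.

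Now consider an element. Suppose first that all its $s_g$ and $t_g$ are correct. Then it lies in $T_{v,g,p_g}$ for the last stage $g$ of its block, and hence in a chosen link set or in $F_{v,p_G}$. Otherwise, let $g$ be the first stage of its block with an incorrect value.

* If $s_g$ is incorrect, the element lies in $D_{v,g,p_{g-1}}$ by (4). If $g$ is the first stage of the block, the start set or a chosen link set covers it. If not, $t_{g-1}$ is correct, and a chosen lookup set covers it.
* If $s_g$ is correct and $t_g$ is not, then by (6) the state $z_g$ is one of the patterns $u$ above. A chosen shared set covers the element. □

Adding the $P$ sets $F_{v,p_G}$ gives an integral cover of cost at most $(N-1+17G/Q)\,PY$. Since $Y\ge Q$, this is at most $C^*-P$, where
$$C^*:=(N-1+18G/Q)\,PY\le\Big(N-1+\frac1{8\alpha}\Big)PY. \tag{7}$$

**Lemma 6.2.** *One can mark $NPY$ elements so that each $F_{v,p_G}$ contains $Y$ marked elements, and every other set $S$ contains at most $c_S$ marked elements.*

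*Proof.* Fix $\beta$, $v$, and $i$, and consider the elements whose states are full at all $K$ stages of the block. By (6), their $s_g$ and $t_g$ are all correct, so they are determined by $\mu$. Fullness excludes at most $K$ values for each of the $L\ell$ parts of $\mu$ in $\mathbb F_2^k$. The number of these elements is therefore at least
$$(2^k-K)^{L\ell}\ge R\Big(1-\frac1{32L}\Big)^{L\ell}\ge R\Big(\frac{31}{32}\Big)^{\ell}\ge\frac RQ .$$
Mark exactly $R/Q=Y/I$ of them. The claim then holds for the caps, and each site has $Y$ marked elements in each block.

The set $D_{v,g,p_{g-1}}$ contains no marked element, and $T_{v,g,p_g}$ contains $Y$. For $p\ne p_g$, the set $T_{v,g,p}$ contains at most $\eta Y$, by the choice of $E$. Any set $D_{v,g,p}$ contains at most $Y$. These four facts give the claim for the start, lookup, link, and final sets.

Finally, consider a shared set with stage $g$, index $i$, and orbit $\{(hv,ha):h\in H_u\}$. A label determines $\mu$, so each pair of the orbit contributes at most one marked element. The elements of the pair $(hv,ha)$ have state $h(a+v\theta^g_i)$, and one of them can be marked only if this state is full. By (3), this happens for at most $|H_u|/Q^4$ pairs. □

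The next two lemmas show that a good solution of either instance wins the game of Section 5.

**Lemma 6.3.** *Let $x$ be a feasible solution of the covering instance with cost at most $\alpha C^*$. Then the lists $\{p:x_{F_{v,p}}\ge1/2\}$ have size at most $NPQ$, and one of them contains $p_G$.*

*Proof.* By (5) and (7), $c^Tx\le(N-\frac12)PY$. Each member of a list contributes at least $\eta Y/2$ to this cost, which bounds the size of the list. Summing the constraints of the marked elements and using Lemma 6.2, we get
$$NPY\le c^Tx+Y\sum_vx_{F_{v,p_G}} .$$
Hence $\sum_vx_{F_{v,p_G}}\ge P/2$. □

**Lemma 6.4.** *Let $y$ be an $\alpha$-approximation of the packing instance. Then the lists $\{p:y(F_{v,p})\ge Y/(2\alpha)\}$ have size at most $NPQ$, and one of them contains $p_G$.*

*Proof.* By Lemma 6.2, the marked elements form a feasible packing, so $\mathbf 1^Ty\ge NPY/\alpha$. By Lemma 6.1, the elements outside $\bigcup_vF_{v,p_G}$ have total weight at most $C^*$. With (5) and (7), we obtain
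$$\sum_vy(F_{v,p_G})\ge\frac{1-(N-1)\varepsilon-1/8}{\alpha}\,PY\ge\frac{PY}{2\alpha}.$$
Thus some list contains $p_G$.

The caps limit the weight of the last block at a site to $Y$. Two final sets of a site intersect within at most $\eta I$ caps, so their intersection has weight at most $\eta Y$. If a list had $r=\lceil4\alpha\rceil\le5\alpha$ members, inclusion–exclusion would give
$$Y\ge\frac{rY}{2\alpha}-\frac{r^2}{2}\,\eta Y\ge2Y-\frac{100\alpha^2}{Q}\,Y>Y .$$
Every list therefore has fewer than $5\alpha\le Q$ members. □

It remains to remove the costs. All costs are positive integers that divide $W:=(Q+8)\,m\,2^{d\ell}$. For the shared sets, this follows from Lemma 4.1(a). Replace each element $e$ by $W$ *copies* $(e,r)$, $r\in[W]$. Replace each set $S$ by $c_S$ *pieces* of cost 1, where piece $j$ contains the copies $(e,r)$ with $e\in S$ and $r\equiv j\pmod{c_S}$.

**Lemma 6.5.** *This replacement preserves the optima of (LP) and (DLP), and an integral cover remains an integral cover of the same cost. A feasible solution of the new instance gives a feasible solution of the old one with the same value, by averaging $x$ over the pieces of each set, or by summing $y$ over the copies of each element.*

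*Proof.* The old constraint of an element is the average of the constraints of its copies. The old constraint of a set is the sum of the constraints of its pieces. This proves the second statement. In the other direction, give each piece of $S$ the value $x_S$, and each copy of $e$ the value $y_e/W$. □

## 7 Lower Bounds

We assign each node of the unweighted network to a site. Copies of elements and pieces of private sets belong to their own site. The pieces of a shared set belong to one fixed site of its orbit. The nodes and their identifiers do not depend on the tables.

An edge between different sites is incident to a piece of a shared set. It therefore joins adjacent sites and does not depend on the tables. The edges inside the site $v$ depend only on $X_v$. Hence player $v$ can simulate the nodes of its site, using one round of the game for each round of the algorithm.

**Lemma 7.1.** *Assume (5), $d^2\le K$, and $m\le2^\ell$. There is an absolute constant $c_0\ge13$ such that, with $Z:=2^{c_0\ell K}$:*

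*(a) the network has at most $2MZ-P$ nodes;*

*(b) each of $\alpha$, $GL$, $NPQ$, and the number of edges between different sites is at most $Z$.*

*Proof.* We have $\alpha,N,G,L\le Q\le2^\ell$, $I\le4^\ell$, and $P,R,2^{d\ell}\le2^{\ell K}$. Thus $W=2^{O(\ell K)}$. Before the replacement, there are $NPI$ caps, $NPIR(2^\ell Q)^K$ elements, and at most $GIP4^{d\ell}$ shared sets. All these numbers are $2^{O(\ell K)}$. There are at most $P+PGM$ other sets. The replacement multiplies each count by at most $W$. Every edge between different sites joins a copy of an element to a piece of a shared set. □

**Theorem 7.2.** *For every $0<\delta<1$ there is a $\gamma>0$ such that the following holds for all sufficiently large $n$. Let $n^{-\gamma}\le\varepsilon\le n^\gamma$, let $\alpha=1+\varepsilon$, and let $\kappa$ be as in (1). Consider an algorithm with messages of at most $n^{1-\delta}$ bits that, on every feasible unweighted instance with $n$ nodes, computes an $\alpha$-approximation of (LP) with probability at least $1/(2\alpha)$. Then the algorithm needs at least*
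$$\gamma\,\Big(1+\frac1\varepsilon\Big)\frac{\kappa^{3/2}}{\log\kappa}$$
*rounds. The same holds for (DLP).*

*Proof.* We choose
$$N:=1+\Big\lfloor\frac1{8\varepsilon}\Big\rfloor,\qquad \ell:=16\big\lceil\log(144\,\alpha^2N\log n)\big\rceil,\qquad K:=\Big\lfloor\frac{\delta\log n}{15c_0\ell}\Big\rfloor,$$
$$k:=\lceil\log(32K^2)\rceil,\qquad L:=\big\lfloor(\sqrt K-2)/k\big\rfloor .$$
Then $Z=2^{c_0\ell K}\le n^{\delta/15}$. Let $M$ be the largest power of two that is at most $n/(2Z)$.

For large $n$, we have $\kappa\ge1/(2\gamma)$. Also, $\ell=O(\log((\alpha+1/\varepsilon)\log n))$. If $\gamma$ is small enough in terms of $\delta$, it follows that $K=\Omega(\delta\kappa)$, that $L\ge1$, and that $L=\Omega(\sqrt K/\log K)$. Since $N=\Omega(1+1/\varepsilon)$, the product $GL=NKL$ is at least the bound in the theorem.

The conditions $2^k\ge32KL$ and $d^2\le K$ hold by the choice of $k$ and $L$. Condition (5) and $m\le2^\ell$ hold because $K,m\le\log n$. By Lemma 7.1, the network has at most $n$ nodes. We add empty sets at one site until it has exactly $n$.

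Suppose that the algorithm stops within $GL$ rounds. The players simulate it on the covering or packing instance defined by tables drawn from $\mathcal D_G$. By averaging, we can fix the random string so that it still succeeds with probability at least $1/(2\alpha)$. This gives a deterministic protocol, which we extend arbitrarily, within the message bound, to all tables and records.

Each player converts its part of the output as in Lemma 6.5 and forms the list of Lemma 6.3 or Lemma 6.4. A list with more than $Z$ members is replaced by the empty list. Whenever the algorithm succeeds, some list contains $p_G$.

Let $B:=\lfloor n^{1-\delta}\rfloor$. A message has fewer than $2^{B+1}$ possible values. There are at most $Z$ rounds and at most $Z$ edges between sites, so we can take $\Lambda=4BZ^2$. Moreover,
$$M\ge\frac n{4Z}\ge\frac{BZ^{14}}4\ge BZ^{12}.$$
We apply Theorem 5.3 with $s=Z$ and $\tau=1/(16Z^3)$, so that $\Lambda+\log(1/\tau)\le5BZ^2$. Since $G,P\le Z$ and $Z\ge2^{13}$, some list contains $p_G$ with probability at most
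$$\frac1{8Z}+\frac{1280\,BZ^{10}+Z^2}{M}\le\frac1{8Z}+\frac{1281}{Z^2}<\frac1{2Z}\le\frac1{2\alpha}.$$
This is a contradiction. □

**Corollary 7.3.** *Let messages have at most $n^{1-\delta}$ bits, for a constant $\delta>0$. The following hold for both (LP) and (DLP).*

*(a) If $1/\mathrm{polylog}\,n\le\varepsilon\le\mathrm{polylog}\,n$, a $(1+\varepsilon)$-approximation needs $\Omega\big((1+1/\varepsilon)\log^{3/2}n/(\log\log n)^{5/2}\big)$ rounds.*

*(b) If $2^{-\log^{0.3}n}\le\varepsilon\le1$, it needs $\omega(\varepsilon^{-1}\log n)$ rounds.*

*(c) For fixed $r\ge2$ and large $n$, an $r$-round algorithm has approximation ratio $n^{\Omega(1/(r\log r)^{2/3})}$.*

*Proof.* In (a), $\kappa=\Theta(\log n/\log\log n)$. In (b), $\kappa=\Omega(\log^{0.7}n)$. For (c), choose $\alpha\ge2$ so that $\kappa$ is a sufficiently large constant multiple of $(r\log r)^{2/3}$. □

**Corollary 7.4.** *Under the same assumptions on $\varepsilon$, message size, and success probability, the bound of Theorem 7.2 holds for unweighted minimum set cover. It also holds for the fractional and the integral minimum dominating set problem, where the input graph is the network.*

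*Proof.* The covering instance has an integral cover of cost at most $C^*-P$. Lemma 6.3 thus also applies to approximations of the integral optimum.

For dominating set, add one node at each site and join it to all set nodes of that site. Lemma 7.1 leaves room for these $P$ nodes before padding, and no edge between sites is added. The new nodes and the integral cover form a dominating set of size at most $C^*$.

Given a fractional dominating set, discard the values of the new nodes, and move the value of each element node to a piece of a cap that contains it. This yields a fractional cover of no larger cost, with the same values on the final sets. The proof of Theorem 7.2 now applies unchanged. □

**Remark 1:** Guarantees in expectation are included. Suppose that an algorithm always outputs a feasible solution whose expected value is within a factor $1+\varepsilon$ of the optimum. By Markov's inequality, it outputs a $(1+2\varepsilon)$-approximation with probability at least $1/2$ for covering, and at least $1/(2+2\varepsilon)$ for packing.

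**Remark 2:** The proof allows every node to know the entire construction, except for $\omega$ and the tables of the other sites. It also allows unlimited communication inside a site.

## 8 Conclusion

The $O(\varepsilon^{-1}\log n)$ running time for positive LPs depends on large messages. With $n^{1-\delta}$ bits per message, it cannot be reached for any $\varepsilon$ between $2^{-\log^{0.3}n}$ and $1$. For inverse polylogarithmic $\varepsilon$, the loss is at least a factor $\log^{1/2-o(1)}n$, both for covering and for packing.

We have not shown that the $\log^2n$ term of the short-message algorithm of [15] is necessary. Our exponent is $3/2$ because hiding a pointer at distance $L$ uses $2^{\Omega(L^2)}$ sites. It is open whether a system with the properties of Section 4 exists on substantially fewer sites. For polynomially small $\varepsilon$, our bound reduces to $\Omega(1/\varepsilon)$, and it does not decide whether message size matters in that range.

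## Appendix

### A Codes and Entropy

Both lemmas are standard. The first is the Gilbert–Varshamov argument.

**Lemma A.1.** *The codes $\mathcal C$ and $E$ of Section 3 exist.*

*Proof.* We choose codewords greedily. A Hamming ball of radius $\ell/4$ in $\mathbb F_2^\ell$ has at most $2^{0.82\ell}$ points, so we obtain at least $2^{0.18\ell}\ge Q$ words for $\mathcal C$.

For $E$, note that $8I/Q=8m$. The fraction of words in $\mathcal C^I$ that agree with a given word in at least $8m$ positions is at most
$$\binom{I}{8m}Q^{-8m}\le(e/8)^{8m}\le1/M .$$
Hence we obtain at least $M$ words. □

**Lemma A.2.** *Let $X$ be uniform in a subset of $\Sigma^q$ of density at least $2^{-D}$. At most $D/\tau^2$ coordinates of $X$ have total variation distance more than $\tau$ from uniform.*

*Proof.* By subadditivity of entropy,
$$\sum_j\big(\log|\Sigma|-\mathrm H(X_j)\big)\le q\log|\Sigma|-\mathrm H(X)\le D .$$
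All terms of the sum are nonnegative. By Pinsker's inequality, a coordinate at distance more than $\tau$ from uniform contributes at least $2\tau^2/\ln2\ge\tau^2$. □
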